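# Instrumental variables system identification without white noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruments for nonlinear system identification can be synthesized by separating the even samples of a record from the odd ones, provided that the measurement noise is white. We ask what is possible when the noise has an unknown law and an unknown color. For smooth differential equations that are linear in the parameters, with $n$ samples at period $h$, the worst-case minimax $L^q$ risk is of order
$$n^{-1/2}+\frac{h}{\log(1/h)}.$$
If the noise is stationary and mixing, and the slope of the model varies enough along the trajectory, the second term can be replaced by any power of $h$. The estimator that achieves this uses powers of the residual as instruments and tolerates noise whose memory is far longer than the time scale of the plant. A lower bound shows that stationarity cannot be dropped.

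## 1 Introduction

A differential equation that is linear in its parameters can be fitted by filtering a sampled trajectory and running a regression. Measurement noise then enters the regressors and biases least squares. Kuang and Lin (2025b) address this with instrumental variables (IV), computing the regressors from the even samples and the instruments from the odd samples. For a first-order model and a signal with $p$ derivatives, their $L^q$ error bound is
$$h^{(p-1)/(2p+1)}+\big(nh^{2p/(2p+1)}\big)^{-1/2}.$$
With smoother features and a known noise covariance, the bias can be brought close to $h^{3/2}$ (Kuang and Lin, 2025a).

Both results require independent noise at adjacent samples. Fast sampling is where this is least plausible, because sensors have finite bandwidth. The usual remedies for correlated noise take instruments from an input or from the past (Söderström, 2018). Recent work on nonlinear stochastic dynamics also uses the past (Dieball et al., 2026; Ruzayqat et al., 2026). A delayed instrument is useful only if the plant remembers longer than the noise does, which a chaotic plant need not do.

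Econometrics offers another route. Higher moments can serve as instruments in linear models (Lewbel, 1997), and nonlinear models can be identified without side information when the errors are mutually independent (Schennach and Hu, 2013). Evdokimov and Zeleneev (2023), developing an expansion of Chesher (1991), correct moment conditions for small errors by treating the error moments as unknown parameters. Their method needs moment conditions that identify those parameters, typically supplied by an external instrument. In our problem there is no external instrument, every variable is noisy, and the errors may depend on one another arbitrarily.

### Contributions

We determine the optimal rate under colored noise (Theorems 1 and 3). We then show that, for stationary noise, the nonlinearity of the model supplies the missing moment conditions to every order (Theorem 2).

### Outline

Section 3 states the problem. Section 4 gives the estimators and the results, and §5 applies them to the Van der Pol and Lorenz systems. The main proofs are in the appendices.

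## 2 Notation and conventions

Vectors carry the Euclidean norm, parameters the Frobenius norm, and other matrices the operator norm. We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. A function is *regular* if it is smooth and it and each of its derivatives are bounded.

Following Kuang and Lin, $[A]_{\vee\lambda}$ is the square matrix $A$ with every singular value below $\lambda$ raised to $\lambda$.

The constants $C,c,\nu_0$, and those in $O(\cdot)$, may depend on dimensions, on regularity and excitation bounds, and on $q,k,\varepsilon$. They do not depend on $n,h,K,\tau$ or otherwise on the noise law.

## 3 Problem statement

We observe
$$z_i=y(t_i)+\epsilon_i,\qquad t_i=ih,\quad i=1,\dots,n,\qquad T=nh\ge5 .$$
The deterministic signal $y(t)\in\mathbb R^{\mathsf d_y}$ solves
$$\dot y=\theta_0^\top\phi(t,y),\tag{1}$$
where $\phi$ is known and takes values in $\mathbb R^{\mathsf d_\phi}$.

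**Example.** Let $\epsilon_i=(g_i+g_{i-1})/\sqrt2$ with $g_i$ independent standard normal. Over $2N$ samples, the even and odd averages each have variance $1/N$, and their covariance is $(1-\frac1{2N})/N$. Estimating the square of a constant signal by the product of the two averages therefore retains almost all the bias of squaring one of them.

**Problem.** Find the smallest attainable $\|\hat\theta-\theta_0\|_q$ when the serial dependence of the noise is unknown.

**Assumption 1.** The map $\phi$ is regular, $\|\theta_0\|\le R$, and $\sup_t\|y(t)\|\le R$.

Polynomial features qualify after a smooth cutoff outside a ball containing the trajectory.

**Assumption 2 (persistence of excitation).** Along the trajectory, $\frac1T\int_2^{T-2}\phi\phi^\top dt\succeq\kappa I$ with $\kappa>0$.

**Assumption 3 (colored noise).** For some $K\ge1$ and all deterministic vectors $a_i$,
$$\mathbb E\exp\Big(\sum_i a_i^\top\epsilon_i\Big)\le\exp\Big(\frac{K^2}2\sum_i\|a_i\|^2\Big).$$

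This implies that the noise has mean zero. It covers independent centered subgaussian noise passed through any linear filter of bounded gain. The small parameter in our results is the noise power per unit bandwidth,
$$\nu=K^2h .$$
For $K=1$ we have $\nu=h$ and $\sqrt{\nu/T}=n^{-1/2}$. Allowing $K$ to grow also covers sampled continuous-time noise.

Our second estimator applies to a wider class of models.

**Definition (relation).** Let the entries of $w(t)\in\mathbb R^{\mathsf d_w}$ be components of $y,\dot y,\dots,y^{(m)}$, and arrange $\theta$ as a vector. A *relation* is a known residual
$$P(t,w;\theta)=\eta(t,w)-\Phi(t,w)\theta\in\mathbb R^{\mathsf d_P}\quad\text{with}\quad P(t,w(t);\theta_0)=0 .$$
We require that $y,\eta,\Phi$ be regular, that $\|\theta_0\|\le R$, and that $\frac1T\int_2^{T-2}\Phi^\top\Phi\,dt\succeq\kappa I$ along the trajectory.

Under Assumptions 1 and 2, taking $w=(y,\dot y)$ and $P=\dot y-\theta^\top\phi$, cut off away from the trajectory, gives the *basic relation*. Higher-order autoregressions are also of this form, and time derivatives of the model equations may be appended to $P$.

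**Assumption 4 (stationarity).** The noise is a segment of a strictly stationary sequence.

**Assumption 5 (memory).** For some $\tau\ge1$, the strong mixing coefficients of the noise satisfy $\alpha(j)\le e^{1-jh/\tau}$.

**Assumption 6 (slope excitation of order $k\ge2$).** Let $c$ be standard normal in $\mathbb R^{\mathsf d_P}$. There is $\kappa_k>0$ such that every homogeneous polynomial $Q$ of degree between $2$ and $k$ satisfies
$$\frac1T\int_2^{T-2}\mathbb E_c\,Q\big(\nabla_wP(t,w(t);\theta_0)^\top c\big)^2\,dt\ \ge\ \kappa_k\|Q\|^2,$$
where $\|Q\|$ is the norm of the coefficient vector.

Estimators may use $\nu$ and the regularity and excitation bounds. They use nothing else about the noise.

## 4 Design of the estimators

### 4.1 Arbitrary colored noise

The first estimator takes its instruments from solutions of (1), fitted on blocks of logarithmic length.

Let $C_0\ge1$ be a Lipschitz constant of $x\mapsto\vartheta^\top\phi(t,x)$ for all $t$ and all $\|\vartheta\|\le R$. Set
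$$L=\frac{\log(1/\nu)}{20C_0},\qquad B=\lceil T/L\rceil .$$
Split $(0,T]$ into $B$ equal intervals $I_b$. For small $\nu$ their length lies in $[1,L]$. Put
$$|u|_b^2=K^{-2}\sum_{t_i\in I_b}\|u(t_i)\|^2,\qquad |u|^2=\sum_b|u|_b^2 .$$

Let $\Theta$ be a $(\nu/T)^2$-net of smallest size in the ball $\|\vartheta\|\le R$. For $\vartheta\in\Theta$, consider the solutions of $\dot u=\vartheta^\top\phi(t,u)$ on $I_b$ that stay in the ball of radius $R+1$. Let $\mathcal N_{\vartheta,b}$ be a maximal subset of them that is $1$-separated in $|\cdot|_b$.

A *candidate* is a pair $(\vartheta,u)$ with $u|_{I_b}\in\mathcal N_{\vartheta,b}$ for every $b$. Let $(\tilde\theta,\hat u)$ be a candidate minimizing $|z-u|$.

Take a smooth taper $\chi$ with values in $[0,1]$ and uniformly bounded derivatives of each order. It vanishes near the block endpoints and equals $1$ at distance at least $\min\{1/4,\kappa/(4\sup\|\phi\|^2)\}$ from them. With a subscript $i$ denoting evaluation at $t_i$, define
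$$Z(t)=\chi(t)\phi(t,\hat u(t)),\qquad X_i=\phi(t_i,\hat u_i)+\nabla_x\phi(t_i,\hat u_i)(z_i-\hat u_i),$$
$$A=\frac1n\sum_iZ_iX_i^\top,\qquad Y=-\frac1n\sum_i\dot Z_iz_i^\top,\qquad \hat\theta_{\rm col}=[A]_{\vee\kappa/6}^{-1}\,Y .$$

**Theorem 1.** Under Assumptions 1–3, for every $q\ge1$ and $\nu\le\nu_0$,
$$\|\hat\theta_{\rm col}-\theta_0\|_q\le C\Big(\sqrt{\frac\nu T}+\frac{\nu}{\log(1/\nu)}\Big).$$

**Why this $Z$?** The instrument depends on the noise, but it comes from a family with only $O(1)$ effective degrees of freedom per block. Its correlation with the noise therefore costs about $\nu/L$. Blocks can have logarithmic length because the flow remains nearly linear, at the scale of the noise, for that long. Moving the derivative onto $Z$ is the usual weak formulation (Messenger and Bortz, 2021).

### 4.2 Stationary noise

Fix $k\ge2$ and $\varepsilon\in(0,1/4]$. Set
$$\iota=\frac{\varepsilon}{(k+1)(m+1)},\qquad N=\lceil\nu^\iota/h\rceil,\qquad p=m+\Big\lceil\frac{k+1}{2\iota}\Big\rceil .$$
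Estimate $w(t_j)$ by $\hat w_j$, using the least-squares polynomial of degree less than $p$ fitted to $z_{j-N},\dots,z_{j+N}$.

Now let $\chi$ be a smooth taper with values in $[0,1]$, supported in $[1,T-1]$ and equal to $1$ on $[2,T-2]$, with derivative bounds independent of $T$. Define
$$\langle f\rangle=\frac1n\sum_j\chi(t_j)f(t_j,\hat w_j),\qquad \mathcal D_\gamma=1+\sum_{2\le|\beta|\le k}\gamma_\beta\,\partial_w^\beta .$$
The operator $\mathcal D_\gamma$ is the correction of Evdokimov and Zeleneev (2023). To determine its coefficients we introduce, for each multi-index with $2\le|\beta|\le k$,
$$g_\beta(t,w;\theta)=\frac1{|\beta|!}\,\mathbb E_c\Big[(c^\top P)^{|\beta|}\,(\nabla_wP^\top c)^\beta\Big].$$
Each $g_\beta$ is the residual multiplied by an instrument built from powers of the residual and its slope.

Let $M(\theta)_{\beta\beta'}=\langle\partial_w^{\beta'}g_\beta(\cdot\,;\theta)\rangle$, and define
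$$\mathsf G(\theta)=-[M(\theta)]_{\vee\lambda}^{-1}\big(\langle g_\beta(\cdot\,;\theta)\rangle\big)_\beta,\qquad
\mathsf T(\gamma)=\operatorname{proj}_R\Big(\big[\langle\mathcal D_\gamma(\Phi^\top\Phi)\rangle\big]_{\vee\lambda}^{-1}\langle\mathcal D_\gamma(\Phi^\top\eta)\rangle\Big).$$
Here $\operatorname{proj}_R$ projects onto the ball of radius $R$, and $\lambda$ is a sufficiently small constant. Start from regularized least squares, $\theta^{(0)}=\mathsf T(0)$, and put
$$\theta^{(i+1)}=\mathsf T(\mathsf G(\theta^{(i)})),\qquad \hat\theta_{\rm st}=\theta^{(k-1)} .$$

**Theorem 2.** For any relation, under Assumptions 3–6, for every $q\ge1$ and $\nu\le\nu_0$,
$$\|\hat\theta_{\rm st}-\theta_0\|_q\le C\Big(\sqrt{\frac\nu T}+\nu^{1-\varepsilon}\sqrt{\frac\tau T}+\nu^{(k+1)/2-\varepsilon}\Big).$$
In particular, the error is $O(\sqrt{\nu/T})$ when $\tau\le\nu^{-1+2\varepsilon}$ and $T\le\nu^{-k+2\varepsilon}$.

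**Why $g_\beta$?** Take a scalar model $\dot y=f(t,y)$, with filter errors $e_0$ in $y$ and $e_1$ in $\dot y$. To leading order, the mean squared residual is
$$\mathbb Ee_1^2-2f_y\,\mathbb Ee_0e_1+f_y^2\,\mathbb Ee_0^2 .$$
Under stationarity the three moments stay fixed while the slope $f_y$ moves. Regressing squared residuals on $(1,f_y,f_y^2)$ recovers them. In the same way, the $s$th power of the residual reveals the moments of order $s$.

**Why $\lambda$?** As in Kuang and Lin (2025b), clipping keeps all moments finite. We need only the following property.

**Lemma 1.** If $\sigma_{\min}(A_0)\ge2\lambda$, then for all $A,Y,\theta$,
$$\big\|[A]_{\vee\lambda}^{-1}Y-\theta\big\|\le\lambda^{-1}\|Y-A\theta\|+\|\theta\|\,\mathbf 1\{\|A-A_0\|>\lambda\}.$$

*Proof.* Let $S=[A]_{\vee\lambda}$. The error is $S^{-1}(Y-A\theta)+S^{-1}(A-S)\theta$. We have $\|S^{-1}\|\le1/\lambda$ and $\|A-S\|\le\lambda$. If $\|A-A_0\|\le\lambda$, then $S=A$. ∎

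### 4.3 Optimality

The last result shows that Theorem 1 is sharp and that Theorem 2 fails without stationarity.

**Theorem 3.** There are a fixed regular feature map $\phi$, with $\mathsf d_y=7$ and $\mathsf d_\phi=8$, and constants $R,\kappa$ with the following property. For each $k\ge2$ there are $\kappa_k,\nu_0>0$ such that, whenever $\nu\le\nu_0$ and $T\ge5$, every estimator satisfies
$$\sup\|\hat\theta-\theta_0\|_1\ge c\Big(\sqrt{\frac\nu T}+\frac\nu{\log(1/\nu)}\Big).$$
The supremum is over parameters, solutions of (1), and noise laws satisfying Assumptions 1–3, Assumption 5 with $\tau=C\log(1/\nu)\log(T/\nu)$, and Assumption 6 for the basic relation. The lower bound $c\sqrt{\nu/T}$ holds even for white Gaussian noise.

**Corollary.** Let $K=1$, let $n=\lfloor h^{-b}\rfloor$ with $b>2$, and take $k>b-1$. On the class in Theorem 3, the minimax $L^q$ risk has order $h/\log(1/h)$. On its subclass with stationary noise, the order is $n^{-1/2}$.

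*Proof.* Combine the three theorems, choosing $2\varepsilon\le k-b+1$. ∎

## 5 Examples

For polynomial models, slope excitation follows from ordinary excitation and a curvature condition.

**Proposition 1.** Suppose that $\nabla_wP^\top c=\zeta(x(t),c)$ along the trajectory, where $\zeta$ is a polynomial map of degree at most $D$ in the state $x$, and its image has nonempty interior. If the monomials in $x$ of degree at most $kD$ are persistently exciting, then Assumption 6 holds.

*Proof.* Excitation bounds the integral in Assumption 6 below by a constant times $\mathbb E_c\|Q\circ\zeta(\cdot,c)\|^2$. This quadratic form in $Q$ is positive definite, since a polynomial that vanishes on an open set is zero. ∎

### 5.1 Van der Pol oscillator

Let $x=(y,\dot y)$ and $\ddot y=f(x)=\mu(1-x_1^2)x_2-x_1$, with $\mu>0$. Then $\zeta=(-c\nabla f,c)$. Its image has interior because $\det\nabla^2f=-4\mu^2x_1^2$ is not identically zero.

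Every nonzero solution approaches the limit cycle, which lies on no algebraic curve (Odani, 1995). The limiting Gram matrix of the monomials of any fixed degree is therefore positive definite. So for each nonzero solution and **every** $k$, Assumption 6 holds for all large $T$.

### 5.2 Lorenz system

Let $\dot x=f(x)+(0,0,u(t))$, where $u$ is a known sinusoid and
$$f(x)=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big).$$
Append the time derivative of the third equation, so that $w=(x,\dot x,\ddot x_3)$. Put $g=\nabla f_3\cdot f$ and $c'=(c_1,c_2,c_3)-c_4\nabla f_3$. Differentiation gives
$$\zeta=\big(-\nabla f^\top c'-c_4\nabla g,\ c',\ c_4\big),$$
which has degree two in $x$ for fixed $c$.

Since $\det\nabla^2g=-80x_1^2$, this map of $(x,c',c_4)$ is locally invertible at $c'=0$, $c_4=1$, $x_1\ne0$. Assumption 6 thus holds on every trajectory that persistently excites the monomials of degree at most $2k$. We do not verify that condition for a particular trajectory.

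## 6 Novelty

To our knowledge, the rate $h/\log(1/h)$ is new. Fitting a chaotic record in pieces is an established idea (Pisarenko and Sornette, 2004), as are weighted union bounds (Barron, Birgé and Massart, 1999). Theorem 1 shows that pieces of logarithmic length, followed by one IV step, are optimal.

The lower bound borrows the small horseshoes of homoclinic bifurcation theory (Palis and Takens, 1993) and the anti-integrable coding of Aubry and Abramovici (1990). Its new feature is that an average of solutions for one parameter is an exact solution for another.

In Theorem 2, the contribution is the family $g_\beta$. It makes the equations for the noise moments block triangular, so the rank condition becomes a property of the noise-free trajectory.

## 7 Significance

Whiteness is not needed for bias removal. For sufficiently nonlinear models, stationarity can replace it, and the resulting estimator takes $2k-1$ linear solves. Without stationarity, no estimator can guarantee an error of smaller order than $\nu/\log(1/\nu)$, however long the record.

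The results have limits. We assume smooth features and bounded signals, whereas Kuang and Lin (2025b) allow Lipschitz features. The search in Theorem 1 establishes a rate and is not meant as a practical algorithm. Slope excitation excludes linear time-invariant models. We do not claim that the last two terms of Theorem 2 are optimal, and we report no simulations.

## Appendix A. Proof of Theorem 1

Put
$$\bar n=T/\nu=n/K^2,\qquad H=B+\log\bar n,\qquad \varrho=\bar n^{-1/2}+H/\bar n .$$
Since $B\le1+T/L$, it suffices to bound the risk by $C\varrho$. Throughout, $\nu$ is small and $h\le\nu$.

### A.1 Counting candidates

**Lemma 2.** Some candidate $u^\circ$ has $|u^\circ-y|^2\le4B$. Moreover, for each $a>0$,
$$\sum_{(\vartheta,u)}e^{-a|u-y|^2}\le e^{C_aH}.$$

*Proof.* Let $\Lambda=e^{C_0L}=\nu^{-1/20}$. Choose $\vartheta\in\Theta$ within $\bar n^{-2}$ of $\theta_0$, and start its solution on each block at the value of $y$. By Gronwall's inequality it stays within $C\Lambda\bar n^{-2}$ of $y$. It therefore stays in the ball of radius $R+1$ and is within $1$ of $y$ in $|\cdot|_b$. Maximality of $\mathcal N_{\vartheta,b}$ gives the first claim.

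Now fix any $\vartheta$ and $b$. Let $\bar m$ be the number of samples in $I_b$ divided by $K^2$, so that $\bar m\ge1/(2\nu)$. For solutions $u,u'$ with initial values $x,x'$, Gronwall's inequality gives
$$\sqrt{\bar m}\,\Lambda^{-1}\|x-x'\|\le|u-u'|_b\le\sqrt{\bar m}\,\Lambda\|x-x'\|,$$
$$|u'-u-D(\cdot)(x'-x)|_b\le C\sqrt{\bar m}\,\Lambda^3\|x-x'\|^2,$$
where $D(t)$ is the derivative of the flow at $x$.

Consider the elements of $\mathcal N_{\vartheta,b}$ within distance $r\ge1$ of $y$, and fix one of them, $u$. Their initial values lie within $2r\Lambda/\sqrt{\bar m}$ of $x$.

- If $r\le\Lambda$, these elements lie within $C\Lambda^7\sqrt\nu\le1/4$ of a $\mathsf d_y$-dimensional affine space through $u$. Their projections onto it are $1/2$-separated in a ball of radius $2r$. There are at most $(1+8r)^{\mathsf d_y}$ of them.
- If $r>\Lambda$, use that their initial values are $1/(\Lambda\sqrt{\bar m})$-separated. There are at most $(1+4r\Lambda^2)^{\mathsf d_y}$ of them.

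In both cases the count is at most $(9r^3)^{\mathsf d_y}$. Hence $\sum_{u\in\mathcal N_{\vartheta,b}}e^{-a|u-y|_b^2}\le C_a$. Multiply over the blocks and sum over the at most $(C\bar n)^C$ points of $\Theta$. ∎

**Lemma 3.** Attach to each candidate deterministic vectors $W=(W_i)$ with $|W|^2\le C_1(|u-y|^2+H)$. For each $a>0$ there is a random variable $\Xi\ge0$, with $\|\Xi\|_q\le CH$, such that simultaneously for all candidates
$$K^{-2}\sum_iW_i^\top\epsilon_i\le a|u-y|^2+\Xi .$$

*Proof.* Let $V=K^{-2}\sum_iW_i^\top\epsilon_i-a|u-y|^2$. Assumption 3 gives
$$\mathbb Ee^{aV/C_1}\le\exp\Big(\frac{a^2}{2C_1}\big(H-|u-y|^2\big)\Big).$$
By Lemma 2 and Markov's inequality, $\mathbb P(\max V>CH+x)\le e^{-ax/C_1}$. Take $\Xi=(\max V)_+$. ∎

Optimality of $\hat u$ implies
$$|\hat u-y|^2\le4B+2K^{-2}\sum_i(\hat u_i-u_i^\circ)^\top\epsilon_i .$$
Lemma 3 with $W=2(u-u^\circ)$ and $a=1/2$ yields
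$$\big\||\hat u-y|^2\big\|_q\le CH\quad\text{for every }q.\tag{2}$$

### A.2 The instrumental variables step

Write $Z^u=\chi\,\phi(\cdot,u)$. Let each of $(\vartheta,u)$ and $(\vartheta',u')$ be a candidate or $(\theta_0,y)$. Since $\chi$ vanishes near the block endpoints, integration by parts and the trapezoidal rule give
$$-\frac1n\sum_i\dot Z_i^u\,u_i'^\top=\frac1n\sum_iZ_i^u\,\phi(t_i,u_i')^\top\vartheta'+O(h^2).\tag{3}$$

The taper removes at most $\kappa/2$ from the Gram matrix in Assumption 2. Thus
$$A_0:=\frac1n\sum_iZ_i^y\phi(t_i,y_i)^\top\succeq\frac\kappa3I .$$
Apply (3) with the instrument $Z^y$ to a candidate and to $y$, and subtract. This gives $\|\vartheta-\theta_0\|\le C(|u-y|/\sqrt{\bar n}+h^2)$. Since $\bar nh^4\le T\nu^3\le B$, every candidate satisfies
$$\bar n\|\vartheta-\theta_0\|^2\le C(|u-y|^2+H).\tag{4}$$

Let $\psi(t,x,\vartheta)$ be bounded and uniformly Lipschitz in $(x,\vartheta)$. We claim that
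$$\Big\|\frac1n\sum_i\psi(t_i,\hat u_i,\tilde\theta)^\top\epsilon_i\Big\|_q\le C\varrho.\tag{5}$$
With $(y_i,\theta_0)$ in place of $(\hat u_i,\tilde\theta)$, Assumption 3 gives the bound $C\bar n^{-1/2}$. By (4), Lemma 3 applies to the differences
$$W_i=\pm\big(\psi(t_i,u_i,\vartheta)-\psi(t_i,y_i,\theta_0)\big).$$
By (2), they contribute at most $CH/\bar n$. This proves (5).

Taylor's theorem gives
$$X_i=\phi(t_i,y_i)+\nabla_x\phi(t_i,\hat u_i)\epsilon_i+O(\|\hat u_i-y_i\|^2).$$
Combining this with (3),
$$Y-A\theta_0=-\frac1n\sum_i\Big[\dot Z_i\epsilon_i^\top+Z_i\big(\nabla_x\phi(t_i,\hat u_i)\epsilon_i\big)^\top\theta_0\Big]+O\Big(\frac{|\hat u-y|^2}{\bar n}+h^2\Big).$$
Because $\dot Z=\dot\chi\phi+\chi(\partial_t\phi+\nabla_x\phi\,\tilde\theta^\top\phi)$, each entry of the sum has the form (5). Hence $\|Y-A\theta_0\|_q\le C\varrho$.

The same expansion, with $\|Z_i-Z_i^y\|\le C\|\hat u_i-y_i\|$, gives $\|A-A_0\|_{2q}\le C\sqrt\varrho$. Apply Lemma 1 with $\lambda=\kappa/6$, and bound its indicator by $\|A-A_0\|^2/\lambda^2$. ∎

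## Appendix B. Proof of Theorem 2

Put
$$\sigma=\nu^{1/2-\iota(m+1/2)},\qquad \varrho=\sqrt{\nu/T}+\sigma^2\sqrt{\tau/T}+\sigma^{k+1}.$$
By the choice of $\iota$, it suffices to bound the risk by $C\varrho$. The error never exceeds $2R$, so we may assume $\varrho\le1$. Let $\langle f\rangle_0$ denote $\langle f\rangle$ with $w(t_j)$ in place of $\hat w_j$.

We use the following case of the moment inequality in Doukhan (1994, §1.4.1, Theorem 2).

**Fact.** Let $q\ge2$. If centered variables $V_1,\dots,V_J$ have strong mixing coefficients at most $e^{2-l}$ at lag $l$, then
$$\Big\|\sum_jV_j\Big\|_q\le C_q\sqrt J\,\max_j\|V_j\|_{2q}.$$

### B.1 Filtering and correction

Let $\ell=Nh\asymp\nu^\iota$. The local polynomial estimate of a derivative of order $d\le m$ uses weights $(D_l)_{|l|\le N}$ that are exact on polynomials of degree less than $p$. The Gram matrix $N^{-1}\sum_l(l/N)^{a+b}$, $0\le a,b<p$, has a positive definite limit. Therefore $\|D\|\le CN^{-1/2}\ell^{-d}$, and Taylor's theorem gives
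$$\sum_lD_l\,v(t\pm lh)=(\pm1)^dv^{(d)}(t)+O(\ell^{p-d})\tag{6}$$
for regular $v$.

By the choice of $p$,
$$\hat w_j=w(t_j)+e_j+O(\sigma^{k+1}),$$
where $e_j$ is the filtered noise. It has mean zero and a law that does not depend on $j$. Assumption 3 gives $\|e_j\|_q\le C\sigma$ for every $q$.

**Lemma 4.** There is a deterministic $\gamma^\star$, with $\|\gamma^\star\|\le C\sigma^2$, such that every regular $f(t,w)$ satisfies
$$\big\|\langle\mathcal D_{\gamma^\star}f\rangle-\langle f\rangle_0\big\|_q\le C\varrho .$$

*Proof.* At a cost of $O(\sigma^{k+1})$, replace $\hat w_j$ by $w(t_j)+e_j$.

*Mean.* Let $\mu_\beta=\mathbb Ee_j^\beta/\beta!$, and let $\gamma^\star_\beta$ be the coefficients of the reciprocal of the formal series $\sum_\beta\mu_\beta\xi^\beta$. By stationarity they do not depend on $j$. The constant coefficient is $1$, the linear coefficients vanish, and $|\gamma_\beta^\star|\le C\sigma^{|\beta|}$. Expanding $\partial^\beta f$ to order $k-|\beta|$,
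$$\mathbb E\,\mathcal D_{\gamma^\star}f(t,w+e_j)=\sum_{|\beta|+|\beta'|\le k}\gamma^\star_\beta\mu_{\beta'}\,\partial^{\beta+\beta'}f(t,w)+O(\sigma^{k+1})=f(t,w)+O(\sigma^{k+1}).$$

*Linear fluctuation.* Put $F=\mathcal D_{\gamma^\star}f$ and write
$$F(t_j,w(t_j)+e_j)=F(t_j,w(t_j))+\nabla_wF(t_j,w(t_j))^\top e_j+r_j,\qquad |r_j|\le C\|e_j\|^2 .$$
Consider an entry $w_a$ that is a derivative of order $d$. Let $v(t)=\chi(t)\,\partial_{w_a}F(t,w(t))$, extended by zero. In the average of the linear terms, this entry gives the corresponding component of $\epsilon_i$ the coefficient $n^{-1}\sum_lD_l\,v(t_i-lh)$. By (6) this is $O(1/n)$. Assumption 3 bounds the linear part in $L^q$ by $CK/\sqrt n=C\sqrt{\nu/T}$.

*Remainder.* Group the variables $\chi(t_j)(r_j-\mathbb Er_j)$ into consecutive blocks of $N'=\lceil\tau/h\rceil+2N$ indices. The block sums have $L^{2q}$ norm at most $CN'\sigma^2$ and mixing coefficients at most $e^{2-l}$. If $N'\le n$, the Fact bounds their contribution to the average by
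$$C\sigma^2\sqrt{N'/n}\le C\sigma^2\sqrt{\tau/T}.$$
If $N'>n$, the triangle inequality gives the same bound. ∎

### B.2 Triangular structure

Let $(M_0)_{\beta\beta'}=\langle\partial_w^{\beta'}g_\beta(\cdot\,;\theta_0)\rangle_0$. On the trajectory $P=0$. Writing $\zeta=\nabla_wP^\top c$, we therefore have there
$$\partial_w^{\beta'}g_\beta=\begin{cases}0,&|\beta'|<|\beta|,\\ \mathbb E_c\,\zeta^\beta\zeta^{\beta'},&|\beta'|=|\beta|.\end{cases}$$
So $M_0$ is block triangular by degree, with bounded entries. By Assumption 6 and the trapezoidal rule, its diagonal blocks are at least $(\kappa_k/2)I$. Hence $\sigma_{\min}(M_0)\ge c$.

Likewise $A_0=\langle\Phi^\top\Phi\rangle_0\succeq(\kappa/2)I$. Fix $\lambda$ so that $2\lambda$ is below both lower bounds.

Since $|\beta|\ge2$, we also have
$$g_\beta=0\quad\text{and}\quad\nabla_\theta g_\beta=0\qquad\text{at }(t,w(t);\theta_0).\tag{7}$$

### B.3 The iteration

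Let $S=\sigma^2+n^{-1}\sum_j\chi(t_j)\|\hat w_j-w(t_j)\|$. Then $\|S\|_q\le C\sigma$, and $|\langle f\rangle-\langle f\rangle_0|\le CS$ for regular $f$. Below, $U$ denotes nonnegative random variables, not depending on $\gamma$ or $\theta$, with $\|U\|_q\le C\varrho$ for every $q$.

*The map $\mathsf T$.* At $\theta_0$, the residual of its linear system is $\langle\mathcal D_\gamma(\Phi^\top P(\cdot\,;\theta_0))\rangle$. By Lemma 4 its norm is at most $U+C\|\gamma-\gamma^\star\|$. The system matrix differs from $A_0$ by at most $C(S+\|\gamma-\gamma^\star\|)$. The indicator in Lemma 1 is therefore at most $C(S^{k+1}+\|\gamma-\gamma^\star\|)$. Projection does not increase the error, so for all $\gamma$,
$$\|\mathsf T(\gamma)-\theta_0\|\le U+C\|\gamma-\gamma^\star\|.\tag{8}$$

*The map $\mathsf G$.* Let $\|\theta\|\le R$ and $\Delta=\|\theta-\theta_0\|$. At $\gamma^\star$, the residual has entries $-\langle\mathcal D_{\gamma^\star}g_\beta(\cdot\,;\theta)\rangle$. Expand these in $\theta$ about $\theta_0$. The value is at most $U$ by Lemma 4 and (7), the gradient is at most $CS$ by (7), and the Hessian is bounded.

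Also $\|M(\theta)-M_0\|\le C(S+\Delta)$, so the indicator in Lemma 1 is at most $C(S^{k+1}+\Delta^2)$. Thus
$$\|\mathsf G(\theta)-\gamma^\star\|\le U+C(S+\Delta)\Delta.\tag{9}$$

Both inequalities hold pathwise, so they apply to the iterates. With $\Delta_i=\|\theta^{(i)}-\theta_0\|$, they give
$$\Delta_0\le U+C\sigma^2,\qquad \Delta_{i+1}\le U+C(S+\Delta_i)\Delta_i .$$
Induction and the Cauchy–Schwarz inequality yield $\|\Delta_i\|_q\le C(\varrho+\sigma^{i+2})$ for every $q$. Take $i=k-1$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The system

Choose smooth $2$-periodic functions $a$ and $G$ as follows.

- The function $a$ takes values in $[0,1]$, equals $0$ on $[-\frac14,\frac14]$, and equals $1$ on $[\frac34,\frac54]$.
- The function $G\ge0$ is supported in $[-\frac14,\frac14]+2\mathbb Z$, has integral $1$ over a period, and satisfies $G(0)>0$.

Let $r(t)=(\sin\lambda_1t,\dots,\sin\lambda_7t)$ with rationally independent frequencies.

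The state $x\in\mathbb R^7$ consists of a clock $\rho(\cos\pi s,\sin\pi s)$, two constants $\omega,\delta$, and three variables $x_1,x_2,x_3$, in that order. The radius $\rho$ is a small fixed number chosen in §C.4. Functions of $s$ are extended smoothly from the clock's circle to the plane. The equations are $\dot s=\omega$, $\dot\omega=\dot\delta=0$, and
$$\begin{aligned}
\dot x_1&=-a'(s)\,x_1+\omega G(s-1)\,(x_2^3-\delta^2x_2),\\
\dot x_2&=-a'(s-1)\,x_2+\omega G(s)\,(x_1^3-\delta^2x_1),\\
\dot x_3&=-2x_3+r(t)^\top x+G(s)\,(x_1^2+\vartheta).
\end{aligned}$$
The last equation is linear in $x_3$, with damping at least $1$.

Let $F(t,x)$ be this vector field at $\vartheta=0$. Then $y=x+r(t)$ solves (1) with
$$\phi(t,y)=\big(\dot r(t)+F(t,y-r(t)),\ G(s)\big),\qquad \theta_0^\top=[\,I_7,\ \vartheta e_7\,],$$
where $s$ is read from the clock coordinates of $y-r(t)$. We cut $\phi$ off outside a large ball. This feature map does not depend on $n$, $h$ or $K$.

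### C.2 A family of solutions

Take $s(0)=0$, $x_3(0)=0$, and
$$\delta^2=\frac{c_0\nu}{\log(1/\nu)},\qquad \frac1\omega=\log\frac{20}{\delta^2},$$
with $c_0$ a small constant. For small $\nu$, we have $1\le1/\omega\le2\log(1/\nu)$.

Substitute $x_1=\delta e^{-a(s)/\omega}p_1$ and $x_2=\delta e^{-a(s-1)/\omega}p_2$. Since $\delta^2e^{1/\omega}=20$,
$$\frac{dp_1}{ds}=20\,G(s-1)(p_2^3-p_2),\qquad \frac{dp_2}{ds}=20\,G(s)(p_1^3-p_1).$$
The two gates have disjoint supports. Hence every sequence satisfying
$$\xi_{j+1}=\xi_{j-1}+20(\xi_j^3-\xi_j)\tag{10}$$
defines a solution. Near an even integer $s=j$, the variable $p_1$ equals $\xi_j$, while $p_2$ moves from $\xi_{j-1}$ to $\xi_{j+1}$ through convex combinations with deterministic weights. Near odd integers the roles are exchanged.

On each interval $\pm[0.9,1.1]$, the function $\xi^3-\xi$ has derivative at least $1$, and its image contains $[-0.11,0.11]$. Let $\psi_\pm$ be the inverse branches. For any sign sequence $b\in\{\pm1\}^{\mathbb Z}$, the map
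$$\xi\mapsto\Big(\psi_{b_j}\big((\xi_{j+1}-\xi_{j-1})/20\big)\Big)_j$$
is a $1/10$-contraction of $\prod_jb_j[0.9,1.1]$ in the supremum norm. Its fixed point $\xi(b)$ solves (10).

By uniqueness, $\xi(b)$ is odd in $b$ and commutes with shifts. For independent fair signs, it follows that $\mathbb E\xi_j=0$ and that $v=\mathbb E\xi_j^2\ge0.81$ does not depend on $j$.

Let $x^b$ be the resulting solution with $\vartheta=0$, and let $\bar x=\mathbb Ex^b$. Then $\bar x_1=\bar x_2=0$, and $G(s)\,\mathbb E(x^b_1)^2=G(s)\delta^2v$. Averaging the equation for $x_3$ shows that
$$\bar x\ \text{ is an exact solution with }\ \vartheta=\delta^2v.\tag{11}$$

Suppose that $b$ and $b'$ differ only on a set $E\subset\mathbb Z$. Iterating the contraction estimate gives $|\xi_j(b)-\xi_j(b')|\le2.2\cdot10^{-\operatorname{dist}(j,E)}$. Consequently
$$\|x^b(t)-x^{b'}(t)\|\le C\delta\,2^{-\operatorname{dist}(\omega t,E)}.\tag{12}$$
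For $x_1$ and $x_2$ this is immediate. For $x_3$ it follows by variation of constants, because $\int_0^\infty e^{-u}2^{\omega u}du\le C$ when $\omega\le1$.

### C.3 Two experiments

Let $g_i$ be standard normal vectors, independent of each other and of $b$. Put $J=\lceil\log_2(T/\nu)\rceil$ and
$$\pi_i=\mathbb E\big[x^b(t_i)\ \big|\ b_j:\ |j-\omega t_i|\le J\big]-\bar x(t_i).$$

- In experiment 0, $\vartheta=\delta^2v$, the signal is $\bar x+r$, and the noise is $\pi_i+Kg_i/2$.
- In experiment 1, $\vartheta=0$, the signal is $x^b+r$ with $b$ drawn at random, and the noise is $Kg_i/2$.

By (11), both use exact solutions of (1). The second is a mixture of instances with deterministic signals and white noise.

We check the noise assumptions in experiment 0. By (12), flipping $b_j$ changes the centered sum $\sum_ia_i^\top\pi_i$ by at most
$$d_j=C\delta\sum_i\|a_i\|\,2^{-|j-\omega t_i|}.$$
The Cauchy–Schwarz inequality gives
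$$\sum_jd_j^2\le\frac{C\delta^2}{\omega h}\sum_i\|a_i\|^2\le Cc_0K^2\sum_i\|a_i\|^2 .$$
The bounded differences inequality (McDiarmid, 1989) gives $\mathbb E\exp(\sum_ia_i^\top\pi_i)\le\exp(\sum_jd_j^2/8)$. So Assumption 3 holds for small $c_0$.

Portions of the noise separated by more than $2J/\omega$ in time are independent. Thus Assumption 5 holds with $\tau=2J/\omega\le C\log(1/\nu)\log(T/\nu)$.

Given $b$, the data in the two experiments are Gaussian with the same covariance. By (12), their means differ by at most $C\delta2^{-J}$ per sample. The total variation distance between the experiments is therefore at most
$$C\sqrt n\,\delta2^{-J}/K\le C\delta\sqrt{\nu/T}\le\tfrac12 .$$
For any estimator $\hat\vartheta$, the two-point inequality gives
$$\mathbb E_0|\hat\vartheta-\delta^2v|+\mathbb E_1|\hat\vartheta|\ge\delta^2v/2 .$$
This is the lower bound $c\nu/\log(1/\nu)$.

For the other term, take $\omega=\delta=x_1=x_2=0$, $s=0$, $x_3(0)=0$, and noise $Kg_i/2$. Compare $\vartheta=0$ with $\vartheta=c_1\sqrt{\nu/T}$. The signals differ by at most $G(0)c_1\sqrt{\nu/T}$, so the total variation distance is at most $Cc_1$. A small $c_1$ gives the lower bound $c\sqrt{\nu/T}$.

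### C.4 Excitation

All the signals above are uniformly bounded, so Assumption 1 holds. It remains to check Assumptions 2 and 6. Below, $o(1)$ refers to $\nu\to0$ and is uniform over these signals.

Give the components of $r$ arbitrary phases. A polynomial that vanishes on $r(t)$ over a unit interval vanishes for all $t$ by analyticity. By Kronecker's theorem it then vanishes on $[-1,1]^7$, so it is zero. The same holds for $\dot r$.

*Assumption 2.* By compactness in the phases, the Gram matrix of $(\dot r,\bar G)$ on a unit interval is uniformly positive definite for constants $\bar G\in[G(0)/2,\max G]$. Along our solutions, $\|F\|\le C\rho+o(1)$ with $C$ independent of $\rho$, and $G(s)$ varies by $o(1)$ on a unit interval.

Fix $\rho$ small. The Gram matrix of $\phi$ is then uniformly positive definite on each unit interval where $G(s)\ge G(0)/2$. Since $s(0)=0$, such intervals fill a fixed fraction of $[2,T-2]$ for every $T\ge5$.

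*Assumption 6.* For the basic relation,
$$\nabla_wP^\top c=\big(-J_0(t)^\top c-c_7\,r(t),\ c\big),$$
where $J_0$ is the Jacobian of the vector field without the term $r^\top x$. The matrix $J_0$ is bounded and does not involve $x_3$, so it varies by $o(1)$ on each unit interval.

Freeze $J_0$, and suppose that $Q(-J_0^\top c-c_7r(t),c)=0$ for all $c$ and all $t$ in a unit interval. By the observation above, $r(t)$ may be replaced by an arbitrary vector. Then $Q$ vanishes wherever $c_7\ne0$, so $Q=0$.

Compactness in $J_0$, the phases and $\{\|Q\|=1\}$ gives a positive lower bound, depending on $k$, for the integral over any unit interval. This bound survives the $o(1)$ variation of $J_0$. Summing over unit intervals proves Assumption 6 and completes the proof. ∎
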